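# Polyhedral characterization of lot-sizing with start-up costs, standby levels and backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item uncapacitated lot-sizing with start-up costs on a machine with any number of nested standby levels. Without backlogging, an explicit finite class of inequalities describes the convex hull in the original variables. For one level this is the theorem of van Hoesel, Wagelmans and Wolsey. With backlogging, the usual plant location reformulation is not tight, even for one level and five periods. We make it tight with an explicit finite class of inequalities with coefficients 0 and ±1, and obtain by projection a complete description in the original variables. This last description involves real multipliers, and we prove that the coefficients of the continuous variables cannot be drawn from one countable list for all real demands. Both finite classes can be separated in polynomial time.

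**Key words:** Lot-Sizing, Start-up Costs, Backlogging, Convex Hull, Plant Location Formulation, Separation.

**AMS Subject classification:** 90B30, 90C57.

## 1 Introduction

Single-item lot-sizing models occur as relaxations of most production planning problems, and their convex hulls supply cutting planes for these problems. Barany, Van Roy and Wolsey [4] described the hull of the basic uncapacitated model. Van Hoesel, Wagelmans and Wolsey [8], building on Wolsey [17], did so for the model with start-up costs (ELSS), by means of the $(l,R,S)$-inequalities. They also proved that a strengthened plant location reformulation of ELSS is tight.

Complete descriptions are now known for several other extensions of the basic model. Loparic, Pochet and Wolsey [11] treat sales and safety stocks, and Van Vyve and Ortega [16] treat fixed charges on stocks. Küçükyavuz and Pochet [10] settled the model with backlogging, for which Pochet and Wolsey [12] had given tight reformulations.

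The closest work on backlogging *together with* start-ups is that of Agra and Constantino [2], which extends [13]. It assumes Wagner–Whitin costs, under which neither early nor late production lowers the unit cost. For general costs, tight formulations in larger spaces can be derived from dynamic programming, as in Eppen and Martin [7]; see also the tree partitioning approach of Aghezzaf and Wolsey [1]. We know of no earlier complete description for general costs in either the original or the plant location variables.

We extend the theorem of [8] in two directions, which may be combined.

First, the machine may have $K$ nested levels of readiness, such as warm, hot and ready to produce, each with its own set-up and start-up variables. Such levels are familiar from power management [3], and start-up costs that depend on how far a unit has cooled are familiar from unit commitment [6]. Without backlogging, we describe the hull for every $K$ by a finite class of inequalities in the original variables (Theorem 2).

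Second, we allow backlogging. The inequalities of [8, 17] then no longer make the plant location reformulation tight. We introduce *signed cuts*, which do so for every $K$ and every objective function, and we project them onto the original variables (Theorem 5). The projection follows the dicut collections of Rardin and Wolsey [14] and has free multipliers. Theorem 8 shows that both the negative signs and a dependence of the multipliers on the demands are unavoidable.

Section 2 contains the model and the inequalities for the case without backlogging. Their completeness and separation are the subject of section 3. Section 4 deals with backlogging, section 5 shows that two natural simplifications are impossible, and section 6 concludes.

## 2 Formulation: the $(l,S,C)$-inequalities

There are $T$ periods and $K\ge1$ levels. We write $[a,b]=\{a,\dots,b\}$, $N_l=[1,l]$, $N=N_T$ and $x(S)=\sum_{t\in S}x_t$.

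Parameters:

- $d_t\ge0$: the demand in period $t$. We put $d_{a,b}=d_a+\dots+d_b$ and assume $d_{1,T}>0$.
- $\alpha_t,\beta_t,\gamma_t$: the unit costs of production, stock and backlog.
- $f^i_t,g^i_t$: the set-up and start-up costs of level $i$.

Variables:

- $x_t,s_t,r_t$: production, closing stock and closing backlog, with $s_0=r_0=s_T=r_T=0$.
- $y^i_t$: equal to 1 if the machine is at level $i$ or higher in period $t$, with $y^i_0=0$.
- $z^i_t$: equal to 1 if level $i$ is started up in period $t$.

The problem ELSSB($K$) is to minimize $\alpha x+\beta s+\gamma r+fy+gz$ subject to, for all $t$ and $i$,

$$s_{t-1}-r_{t-1}+x_t=d_t+s_t-r_t, \tag{1}$$

$$x_t,\ s_t,\ r_t\ge0, \tag{2}$$

$$1\ge y^1_t\ge\dots\ge y^K_t\ge0,\qquad 0\le z^i_t\le1, \tag{3}$$

$$y^i_t\le y^i_{t-1}+z^i_t, \tag{4}$$

$$x_t\le d_{1,T}\,y^K_t,\qquad y^i_t,z^i_t\in\{0,1\}. \tag{5}$$

Setting $r=0$ and eliminating $s$ gives a problem ELSS($K$) in the variables $(x,y,z)$. The model of [8] is ELSS(1).

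A binary solution of (3) and (4) is a *schedule*. Period $t$ is *set up* if $y^K_t=1$. A schedule *hits* a set of periods if one of them is set up.

A *profile* on $[a,b]$ is a sequence of levels $\sigma=(\sigma_a,\dots,\sigma_b)$. Its *length* is the linear form

$$L_\sigma=y^{\sigma_a}_a+\sum_{t=a+1}^b\ell_t(\sigma_{t-1},\sigma_t),\qquad\text{where}\quad \ell_t(j,i)=z^j_t+y^{\min\{i,j\}}_t-y^j_t. \tag{6}$$

Under (3) we have $\ell_t(j,i)\ge0$. For $K=1$ the length is $y_a+z_{a+1}+\dots+z_b$.

A *cover* of $A\subseteq N$ is a set $C$ of profiles whose intervals together contain $A$. Its length is $L(C)=\sum_{\sigma\in C}L_\sigma$.

Choose $l\in N$, a set $S\subseteq N_l$, and for each $j\le l$ a cover $C_j$ of $S\cap N_j$. The associated *$(l,S,C)$-inequality* is

$$x(N_l\setminus S)+\sum_{j=1}^l d_j\,L(C_j)\ \ge\ d_{1,l}. \tag{7}$$

EXAMPLE: Let $K=2$, $d=(0,0,0,1)$, $l=4$ and $S=\{2,3,4\}$. The profile $(2,1,1)$ on $[2,4]$ gives

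$$x_1+y^2_2+z^2_3+y^1_3-y^2_3+z^1_4\ge1 .$$

This cuts off the point with $x=(\frac14,\frac14,0,\frac12)$, $y^1=(1,1,\frac12,\frac12)$, $y^2=(1,\frac14,\frac14,\frac12)$, $z^2_3=z^1_4=0$ and all other $z^i_t=1$. The point satisfies $x([a,b])\le L_\sigma$ for every constant profile, and hence every inequality (7) made of constant profiles. So it is not enough to impose the inequalities of [8] at each level.

**Lemma 1** *A schedule that hits $[a,b]$ has $L_\sigma\ge1$ for every profile $\sigma$ on $[a,b]$. The inequalities (7) are valid for ELSS($K$).*

**Proof** On a schedule, $L_\sigma$ is a sum of nonnegative integers. If $y^j_{t-1}=0$ and $\ell_t(j,i)=0$, then successively $z^j_t=0$, $y^j_t=0$, $y^{\min\{i,j\}}_t=0$ and $y^i_t=0$. So $L_\sigma=0$ forces $y^{\sigma_t}_t=0$, and thus $y^K_t=0$, throughout $[a,b]$.

Now take a feasible solution. If it does not hit $S$, then $x(N_l\setminus S)=x(N_l)\ge d_{1,l}$. Otherwise let $t$ be the first period of $S$ that is set up. Then $x(N_l\setminus S)\ge x(N_{t-1})\ge d_{1,t-1}$, and $L(C_j)\ge1$ for $t\le j\le l$. ∎

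## 3 Linear description of ELSS($K$) and separation

**Theorem 2** *For every $K\ge1$, the convex hull of ELSS($K$) is described by $x(N)=d_{1,T}$, $x\ge0$, (3), (4) and the $(l,S,C)$-inequalities.*

The proof in [8] analyzes the optimal solutions of each objective function. We round a fractional point instead, in the spirit of the integrality proofs of Bertsimas, Teo and Vohra [5].

Our probability space is $\Omega=[0,1)$ with Lebesgue measure $P$. Events are finite unions of intervals $[u,v)$, so an event of measure zero is empty. Random variables take finitely many values, so the mean of a random feasible solution is a convex combination of feasible solutions. A binary random variable is identified with the event on which it equals 1.

A *priority* is a random variable $\rho$, and its *lower sets* are the events $\{\rho<\theta\}$. An event $E$ has, for every $\kappa\in[0,P(E)]$, a *first part* of measure $\kappa$: an event $F\subseteq E$ such that no value of $\rho$ on $F$ exceeds a value of $\rho$ on $E\setminus F$. For every lower set $U$,

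$$F\subseteq U\quad\text{or}\quad U\cap E\subseteq F. \tag{8}$$

The following lemma is also the main tool in section 4.

**Lemma 3** *Let $(y,z)$ satisfy (3) and (4). Let $\rho_1,\dots,\rho_T$ be priorities, where $\rho_t$ may depend on the schedule constructed for the periods before $t$. There is a random schedule $(Y,Z)$ with mean $(y,z)$ and the following property. If $U_1\supseteq\dots\supseteq U_b$, each $U_t$ is a lower set of $\rho_t$, and $U_b\not\subseteq Y^K_b$, then some profile $\sigma$ on some interval $[a,b]$ satisfies*

$$P(U_b\setminus Y^K_b)\le P(U_a)-L_\sigma(y,z).$$

**Proof** Add a dummy level with $y^{K+1}_t=z^{K+1}_t=0$ and $Y^{K+1}_t=\emptyset$, so that $\ell_t(K+1,i)=y^i_t$. Put $Y^0_t=\Omega$, and $Y^i_0=\emptyset$ for $i\ge1$. Suppose that the periods before $t$ have been constructed, and define

$$\kappa^i=\max_{i\le j\le K+1}\,(y^j_t-z^j_t).$$

Then $\kappa^1\ge\dots\ge\kappa^{K+1}=0$, and (3) and (4) give $\kappa^i\le\min\{y^i_{t-1},y^i_t\}$. All first parts below refer to $\rho_t$.

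*Cooling.* Put $B^{K+1}=\emptyset$. For $i=K,\dots,1$, obtain $B^i$ by adding to $B^{i+1}$ a first part of $Y^i_{t-1}\setminus B^{i+1}$ of measure $\kappa^i-\kappa^{i+1}$. Inductively $B^i\subseteq Y^i_{t-1}$ and $P(B^i)=\kappa^i$. The required part exists because $\kappa^i\le y^i_{t-1}$.

*Heating.* For $i=1,\dots,K$, obtain $Y^i_t$ by adding to $B^i$ a first part of $Y^{i-1}_t\setminus B^i$ of measure $y^i_t-\kappa^i$. This is possible because $B^i\subseteq Y^{i-1}_t$ and $P(Y^{i-1}_t)\ge y^i_t$.

The events $Y^i_t$ are nested and have measure $y^i_t$. Moreover $P(Y^i_t\setminus Y^i_{t-1})\le y^i_t-\kappa^i\le z^i_t$. Let $Z^i_t$ be any event of measure $z^i_t$ that contains $Y^i_t\setminus Y^i_{t-1}$. This completes the construction.

**Claim.** If $U$ is a lower set of $\rho_t$, $1\le i\le K$ and $U\not\subseteq Y^i_t$, then for some $j\in[1,K+1]$,

$$P(U\setminus Y^i_t)\le P(U\setminus Y^j_{t-1})-\ell_t(j,i). \tag{9}$$

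For $t=1$ one can take $j=K+1$.

To see this, let $i'$ be the least index with $U\cap Y^{i'}_t=U\cap Y^i_t$. Then $1\le i'\le i$ and $U\cap Y^{i'-1}_t\not\subseteq Y^{i'}_t$. By (8), $Y^{i'}_t\setminus B^{i'}\subseteq U$.

Next, let $j'\ge i'$ be the least index with $U\cap Y^{j'}_{t-1}\subseteq B^{j'}$. The index $K+1$ qualifies, so $j'$ exists. By (8), $B^n\setminus B^{n+1}\subseteq U$ for $i'\le n<j'$. Thus $Y^{i'}_t\setminus B^{j'}\subseteq U$, while $U\cap B^{j'}=U\cap Y^{j'}_{t-1}$. It follows that

$$P(U\cap Y^i_t)=P(U\cap Y^{j'}_{t-1})+y^{i'}_t-\kappa^{j'}.$$

Let $j\ge j'$ be the largest index with $\kappa^{j'}=y^j_t-z^j_t$. For $t=1$ all $\kappa^n$ vanish, so $j=K+1$. Since $Y^j_{t-1}\subseteq Y^{j'}_{t-1}$ and $i'\le\min\{i,j\}$, the right-hand side above is at least $P(U\cap Y^j_{t-1})+\ell_t(j,i)$. This is (9).

Now write $D(t,i)=P(U_t\setminus Y^i_t)$ and apply the claim backwards in time, beginning with $t=b$ and $\sigma_b=K$. Suppose $D(t,\sigma_t)>0$, and let $j$ be given by the claim for $U=U_t$ and $i=\sigma_t$.

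- If $j=K+1$, then $D(t,\sigma_t)\le P(U_t)-y^{\sigma_t}_t$. We stop with $a=t$.
- Otherwise we put $\sigma_{t-1}=j$. As $U_t\subseteq U_{t-1}$, we get $D(t,\sigma_t)\le D(t-1,\sigma_{t-1})-\ell_t(\sigma_{t-1},\sigma_t)$. In particular $D(t-1,\sigma_{t-1})>0$, and we continue.

The process stops at $t=1$ at the latest. The sum of the inequalities obtained is the one asserted. ∎

For given $(y,z)$, let $\mu(A)$ be the least length of a cover of $A$, and put $\psi(A)=\min\{1,\mu(A)\}$. By Lemma 1, a random schedule with mean $(y,z)$ hits $A$ with probability at most $\psi(A)$.

**Lemma 4** *Let $(y,z)$ satisfy (3) and (4), and let $p\in\mathbb R^T$. There is a random schedule with mean $(y,z)$ that hits every set of the form $A=\{t\le j: p_t\le\theta\}$ with probability exactly $\psi(A)$.*

**Proof** Use Lemma 3 with $\rho_t=-\min\{p_u:u<t,\ Y^K_u=1\}$, where $\min\emptyset=\infty$. Fix $\theta$, put $S=\{t:p_t\le\theta\}$, and let $U_t$ be the event that $S\cap N_{t-1}$ is not hit. These events decrease, and $U_t=\{\rho_t<-\theta\}$. It suffices to prove

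$$P(U_{j+1})\le1-\psi(S\cap N_j)\qquad(0\le j\le T).$$

We use induction. The case $j=0$ is trivial, and nothing changes at a period $j\notin S$. If $j\in S$, then $U_{j+1}=U_j\setminus Y^K_j$, and we may assume that this event is nonempty. Lemma 3 gives a profile $\sigma$ on some $[a,j]$. Since $P(U_a)>0$, the induction hypothesis yields

$$P(U_{j+1})\le P(U_a)-L_\sigma\le1-\mu(S\cap N_{a-1})-L_\sigma\le1-\mu(S\cap N_j).\qquad∎$$

**Proof of Theorem 2** Given the other constraints of the theorem, the inequalities (7) are equivalent to

$$x(S)\le\sum_{j=1}^Td_j\,\psi(S\cap N_j)\qquad(S\subseteq N). \tag{10}$$

Indeed, (10) can be written as $x(N\setminus S)\ge\sum_jd_j(1-\psi(S\cap N_j))$. If (7) fails for $l$ and $S$, then this fails for $S\cup[l+1,T]$. Conversely, suppose that it fails for $S$, and let $l$ be the last index with $\mu(S\cap N_l)<1$. As $\mu$ is monotone and $x\ge0$, inequality (7) fails for $l$, the set $S\cap N_l$ and shortest covers.

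Let $(x,y,z)$ satisfy the constraints of the theorem, and let $(\alpha,f,g)$ be any objective function. Take the schedule of Lemma 4 for $p=\alpha$. By (10) with $S=N$, we have $\psi(N_j)=1$ whenever $d_j>0$. So in every outcome we can produce each positive demand $d_j$ in a period of $N_j$ that is set up, and we choose one with least $\alpha_t$. Let $(x',y,z)$ be the mean of the resulting random feasible solution.

For $S_\theta=\{t:\alpha_t\le\theta\}$, Lemma 4 and (10) give

$$x'(S_\theta)=\sum_jd_j\,\psi(S_\theta\cap N_j)\ge x(S_\theta).$$

With $M=\max_t\alpha_t$ we have $\alpha x=Md_{1,T}-\int_{-\infty}^Mx(S_\theta)\,d\theta$, and likewise for $x'$. Hence $\alpha x'\le\alpha x$. So no linear function separates $(x,y,z)$ from the convex hull, which is a polytope. The opposite inclusion is Lemma 1. ∎

**The case $K=1$.** Theorem 2 implies the main theorem of [8]. Let $S=\{t_1<\dots<t_n\}\subseteq N_l$. Put $\delta_1=y_{t_1}$, and $\delta_i=\min\{y_{t_i},\,z_{t_{i-1}+1}+\dots+z_{t_i}\}$ for $i>1$. By (4), the profile on $[a,b]$ has length at least $\sum_{t_i\in[a,b]}\delta_i$. So the left-hand side of (7) is at least $x(N_l\setminus S)+\sum_id_{t_i,l}\,\delta_i$. This is the left-hand side of the $(l,R,S)$-inequality with $R=\{t_i:\delta_i=y_{t_i}\}$.

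**A separation algorithm for the $(l,S,C)$-inequalities.** The function $\psi$ is submodular. Given $A$ and $A'$, apply Lemma 4 with $p$ equal to 0 on $A\cap A'$, to 1 on the rest of $A\cup A'$, and to 2 elsewhere. The hitting probability $H$ of the resulting schedule is submodular, so

$$\psi(A\cap A')+\psi(A\cup A')=H(A\cap A')+H(A\cup A')\le H(A)+H(A')\le\psi(A)+\psi(A').$$

A shortest profile on $[a,b]$ is a shortest path in an acyclic network with nodes $(t,i)$ and arc lengths $\ell_t(j,i)$. The value $\mu(A)$ is then the cost of a cheapest covering of $A$ by intervals, which is found by dynamic programming. So (10) can be checked, and a violated inequality (7) produced, by one submodular function minimization. This takes strongly polynomial time [15].

## 4 The plant location reformulation and the linear description of ELSSB($K$)

Following Krarup and Bilde [9], let $w_{tk}$ be the fraction of $d_k$ produced in period $t$. Both $t\le k$ and $t>k$ are allowed. Let $W$ be the set of nonnegative $T\times T$ matrices with column sums 1. Write $w(A,k)=\sum_{t\in A}w_{tk}$ and $w(A,0)=0$. Each $w\in W$ determines a solution of (1) and (2):

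$$x^w_t=\sum_kd_kw_{tk},\qquad s^w_u=\sum_{t\le u<k}d_kw_{tk},\qquad r^w_u=\sum_{k\le u<t}d_kw_{tk}.$$

For any vectors $\alpha,\beta,\gamma$ we have $\alpha x^w+\beta s^w+\gamma r^w=\sum_{t,k}d_k\,c(t,k)\,w_{tk}$, where

$$c(t,k)=\alpha_t+\sum_{t\le u<k}\beta_u+\sum_{k\le u<t}\gamma_u .$$

A *plan* is a schedule together with a map $\pi:N\to N$ such that every period $\pi(k)$ is set up. We identify $\pi$ with the matrix in $W$ that has $w_{\pi(k),k}=1$. The plan is *monotone* if $\pi$ is nondecreasing. Monotone plans satisfy

$$w(N_m,k)\le w(N_m,k-1)\qquad(m\in N,\ 2\le k\le T). \tag{11}$$

A *signed cut* $\Gamma$ consists of a profile $\sigma$ on an interval $[a,b]$ and integers $m_1,\dots,m_T\in[a-1,b]$. Put $L_\Gamma=L_\sigma$ and $m_{T+1}=a-1$. The inequality of $\Gamma$ is

$$E_\Gamma(w):=\sum_{k=1}^T\big(w([a,m_k],k)-w([a,m_k],k-1)\big)\ \le\ L_\Gamma(y,z). \tag{12}$$

The coefficient of $w_{tk}$ in $E_\Gamma$ is

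$$e_\Gamma(t,k)=\begin{cases}1&\text{if }m_{k+1}<t\le m_k,\\-1&\text{if }m_k<t\le m_{k+1},\\0&\text{otherwise.}\end{cases}$$

Column $k$ is *negative* if $m_k<m_{k+1}$. Taking $m_j=b$ for $j\le k$ and $m_j=a-1$ for $j>k$ gives the *simple cuts*

$$w([a,b],k)\le L_\sigma(y,z), \tag{13}$$

which have no negative column. For $K=1$ and $k\ge b$ these are the $(r,s,\tau)$-inequalities of [8, 17].

**Theorem 5** *Let $K\ge1$, and let $Q$ be the set of $(w,y,z)$ with $w\in W$ that satisfy (3), (4) and all signed cuts (12).*

*(a) The points of $Q$ that satisfy (11) form the convex hull of the monotone plans.*

*(b) For a solution $(x,s,r,y,z)$ of (1)–(4), the following are equivalent.*

*(i) It lies in the convex hull of ELSSB($K$).*

*(ii) There is a $w$ with $(w,y,z)\in Q$, $x=x^w$, $s\ge s^w$ and $r\ge r^w$.*

*(iii) For all $\alpha$, all $\beta,\gamma\ge0$ and all weights $\lambda_\Gamma\ge0$ on the signed cuts,*

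$$\alpha x+\beta s+\gamma r+\sum_\Gamma\lambda_\Gamma L_\Gamma(y,z)\ \ge\ \sum_{k=1}^T\min_{t\in N}\Big\{d_k\,c(t,k)+\sum_\Gamma\lambda_\Gamma\,e_\Gamma(t,k)\Big\}. \tag{14}$$

In the proof we first round $w$, and then use Lemma 3 to build a schedule around the chosen production periods. The largest value of $E_\Gamma(w)$ over the signed cuts on $[a,b]$ is

$$\eta(a,b)=\sum_{k=1}^T\ \max_{a-1\le m\le b}\big(w([a,m],k)-w([a,m],k-1)\big).$$

**Lemma 6** *Every $w\in W$ is the mean of a random map $\pi:N\to N$ whose image meets each interval $[a,b]$ with probability at most $\eta(a,b)$. If $w$ satisfies (11), then $\pi$ can be taken nondecreasing.*

**Proof** Choose $\pi(1)$ with distribution $w(\cdot,1)$. Then $P(\pi(1)\in[a,b])$ is the first term of $\eta(a,b)$.

Given $\pi(k-1)$, we construct $\pi(k)$ by last-in first-out matching, starting with an empty stack. In step $t=1,\dots,T$, place the event $\{\pi(k-1)=t\}$ on top of the stack. Then remove measure $w_{tk}$ from the top, or the whole stack if it holds less, and set $\pi(k)=t$ on the part removed. After step $T$ the measure left on the stack equals the total shortage. Use it to make up the shortages in any way.

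Fix $a$. For $m\ge a-1$, let $v_m$ be the amount requested in steps $a,\dots,m$ that is not met, in those steps, from material stacked in step $a$ or later. This material lies above all older material. After step $m$, the amount of it that remains is

$$w([a,m],k-1)-w([a,m],k)+v_m\ge0,$$

and $v_m>v_{m-1}$ only if this amount is zero. Hence $v_{a-1}=0$ and

$$v_m=\max\{v_{m-1},\ w([a,m],k)-w([a,m],k-1)\}.$$

So $v_b$ is the $k$-th term of $\eta(a,b)$. It bounds the probability that $\pi(k)\in[a,b]$ and $\pi(k-1)\notin[a,b]$. Summing over $k$ proves the first statement.

Under (11), the recursion for $a=1$ gives $v_T=0$. There are then no shortages, and $\pi(k)\ge\pi(k-1)$. ∎

**Proof of Theorem 5**

*Step 1: monotone plans lie in $Q$.* For a nondecreasing $\pi$, the $k$-th term of $E_\Gamma$ is at most 1. It is positive only if $\pi(k)\in[a,b]$ and either $k=1$ or $\pi(k-1)<a$. This happens for at most one $k$. So $E_\Gamma\le1$, and $E_\Gamma\le0$ unless $[a,b]$ is hit. Lemma 1 gives (12).

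*Step 2: every point of $Q$ is the mean of a random plan.* Let $(w,y,z)\in Q$, and take $\pi$ from Lemma 6. Let $\rho_t$ be the first period in the image of $\pi$ that is at least $t$, or $T+1$ if there is none. Apply Lemma 3 with these earliest-deadline priorities.

Fix $b$. For $t\le b$, let $U_t=\{\rho_t<b+1\}$, the event that the image of $\pi$ meets $[t,b]$. These are decreasing lower sets. For every profile $\sigma$ on an interval $[a,b]$, Lemma 6 and (12) give

$$P(U_a)\le\eta(a,b)\le L_\sigma(y,z).$$

If $U_b\setminus Y^K_b$ were nonempty, it would have positive measure, contrary to Lemma 3. So $b$ is set up whenever it lies in the image of $\pi$, and $(\pi,Y,Z)$ is a random plan. Under (11) it is monotone. Together with Step 1 this proves (a).

*Step 3: (i) implies (ii).* Condition (ii) defines a convex set, so it suffices to consider a feasible solution. For $\omega\in\Omega$ and $d_k>0$, let $\pi(k)$ be the period $t$ with

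$$x(N_{t-1})\le d_{1,k-1}+\omega d_k<x(N_t).$$

Extend $\pi$ to the periods without demand by repeating neighbouring values, so that it stays nondecreasing. With the given schedule this is a random monotone plan. Its mean $(w,y,z)$ lies in $Q$ by Step 1.

The number $d_kw_{tk}$ is the length of the overlap of $[x(N_{t-1}),x(N_t))$ and $[d_{1,k-1},d_{1,k})$. Hence $x^w=x$, and

$$s^w_u=(x(N_u)-d_{1,u})^+\le s_u,\qquad r^w_u=(d_{1,u}-x(N_u))^+\le r_u .$$

*Step 4: (ii) implies (i).* Both $(x,s,r)$ and $(x,s^w,r^w)$ satisfy (1). Therefore $s-s^w=r-r^w=:\nu\ge0$. Each outcome of the random plan of Step 2 gives a feasible solution $(x^\pi,s^\pi+\nu,r^\pi+\nu,Y,Z)$. The mean of these solutions is the given point.

*Step 5: (ii) is equivalent to (iii).* As $w$ ranges over $W$, the vectors

$$\big(x^w-x,\ s^w-s,\ r^w-r,\ (E_\Gamma(w)-L_\Gamma(y,z))_\Gamma\big)$$

form a polytope. Condition (ii) says that it meets the cone of vectors whose first block is zero and whose other blocks are nonpositive. By the separation theorem, this fails exactly when some $(\alpha,\beta,\gamma,\lambda)$ with $\beta,\gamma,\lambda\ge0$ has a positive inner product with all these vectors. The least inner product can be computed column by column. It equals the right-hand side of (14) minus the left-hand side. ∎

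**Separation of the signed cuts.** A violated cut on $[a,b]$ exists exactly when $\eta(a,b)$ exceeds the length of a shortest profile on $[a,b]$. Running maxima give all values $\eta(a,b)$ in $O(T^3)$ time. All shortest profiles are found in $O(K^2T^2)$ time.

Negative columns are not needed when late production never lowers the unit cost. This is one half of the Wagner–Whitin condition used in [2].

**Proposition 7** *Suppose that $\beta,\gamma\ge0$ and that $\alpha_t\le\alpha_{t+1}+\gamma_t$ for all $t<T$. Then the optimal value of ELSSB($K$) equals the minimum of $\sum_{t,k}d_kc(t,k)w_{tk}+fy+gz$ subject to $w\in W$, (3), (4) and (13).*

**Proof** By Theorem 5, the linear program is a relaxation. Let $(w,y,z)$ be feasible for it. Put $h_k=\sum_{u<k}\beta_u$ and $p_t=\alpha_t-h_t$, and take the schedule of Lemma 4 for $p$.

For $t\le k$ we have $c(t,k)=p_t+h_k$. For $t\ge k$, the cost $c(t,k)$ is nondecreasing in $t$ and at least $p_t+h_k$. So the set $A=\{t:c(t,k)\le\theta\}$ equals $\{t\le j:p_t\le\theta-h_k\}$, where $j=\max(A\cup\{k\})$. It is hit with probability $\psi(A)$, and summing (13) over a shortest cover shows that $\psi(A)\ge w(A,k)$.

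In particular, some period is set up in every outcome. Serve each demand $d_k$ from a set-up period with least $c(t,k)$. The bound holds for every $\theta$, so the expected unit cost is at most $\sum_tc(t,k)w_{tk}$. Some outcome therefore costs no more than $(w,y,z)$. ∎

EXAMPLE: The condition on $\alpha$ and $\gamma$ cannot be dropped. Let $K=1$ and $\beta_t=\gamma_t=1$, with the following data.

| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $d_t$ | 0 | 1 | 1 | 1 | 0 |
| $\alpha_t$ | 0 | 2 | 3 | 2 | 0 |
| $f_t$ | 2 | 1 | 0 | 0 | 2 |
| $g_t$ | 0 | 0 | 1 | 1 | 0 |

Using the blocks $\{1\}$, $\{2,3,4\}$ and $\{5\}$ incurs fixed costs 2, 1 and 2. The best solution using any one or two blocks costs 8, and using all three costs 9.

Now take $y_t=\frac12$ for all $t$ and $z=(1,1,0,0,1)$. Split columns 1 and 2 of $w$ equally over the periods $\{1,2\}$, column 3 over $\{1,5\}$, and columns 4 and 5 over $\{4,5\}$. This point satisfies all simple cuts and costs $7\frac12$.

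## 5 Two simplifications that are impossible

One might hope that a bounded number of negative columns suffices in (12). One might also hope for a description in which, as in [4, 8, 10], the continuous variables have integer coefficients whatever the demands are. Both hopes fail already for one level.

**Theorem 8** *Let $K=1$.*

*(a) For every $q\ge1$ there are an instance with $T=4q+1$ and 0–1 demands, and a solution $(x^w,s^w,r^w,y,z)$ of (1)–(4) outside its convex hull, such that $w\in W$ and $(w,y,z)$ satisfies all signed cuts with fewer than $q$ negative columns.*

*(b) Let $T=5$, and let $\mathcal N$ be a countable set of vectors. For some real demands, the convex hull of ELSSB(1) has no finite linear description in which the coefficient vector of $(x,s,r)$ in each constraint lies in $\mathcal N$. If $\mathcal N$ is finite, these demands can be taken integral.*

**Proof** Number the periods $-q,\dots,3q$. The periods of $I=[0,2q]$ are *inner* and have positive demand. The *outer* periods $u_j=-j$ and $v_j=2q+j$, for $1\le j\le q$, have no demand. Put $\varepsilon=1/(q+1)$ and

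$$y_t=\begin{cases}q\varepsilon&\text{if }t\in I,\\ \varepsilon&\text{otherwise,}\end{cases}\qquad z_t=\begin{cases}0&\text{if }1\le t\le2q,\\1&\text{otherwise.}\end{cases}$$

For $k\in I$, let $\varphi_k$ be 0 if $k$ is even and 1 if $k$ is odd. Fix $0<\tau<2$. Take all $\beta_t=\gamma_t=1$, and

$$\alpha_k=\varphi_k\quad(k\in I),\qquad\alpha_{u_j}=\tau-3j,\qquad\alpha_{v_j}=\tau+j-2q-2 .$$

For $k\in I$, the least value of $c(t,k)$ over inner $t$ is $c(k,k)=\varphi_k$. Further, $c(u_j,k)=\tau+k-2j$ and $c(v_j,k)=\tau+2j-2-k$. So the outer periods with $c(t,k)<\varphi_k$ are those of

$$O_k=\{u_j:j>\lfloor k/2\rfloor\}\cup\{v_j:j\le\lceil k/2\rceil\},$$

and all other outer periods have $c(t,k)>\varphi_k$. Note that $|O_k|=q+\varphi_k$ and

$$O_{2j-1}=O_{2j-2}\cup\{v_j\}=O_{2j}\cup\{u_j\}.$$

By Step 3 above, a feasible solution with set-ups $Y$ has $\alpha x+\beta s+\gamma r\ge\sum_kd_k\min\{c(t,k):Y_t=1\}$. This bound is attainable for any schedule with $Y\neq0$. Moreover, for $k\in I$,

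$$\min\{c(t,k):Y_t=1\}\ \ge\ \varphi_k-\sum_{t\in O_k}\big(\varphi_k-c(t,k)\big)Y_t. \tag{15}$$

Equality in (15) requires that at most one period of $O_k$ is set up, and that $I$ is hit if none is.

**(a)** Let all inner demands be 1. Let column $k\in I$ of $w$ have entries $\varepsilon$ on $O_k$ if $k$ is odd, and on $O_k\cup\{k\}$ if $k$ is even. Columns $k<0$ repeat column 0, and columns $k>2q$ repeat column $2q$.

From one column to the next, mass moves only to later periods, so (11) holds. By Lemma 6 and Step 1, $E_\Gamma(w)\le1$ for every signed cut $\Gamma$. Let $[a,b]$ be the interval of $\Gamma$.

- If $a<b$ and $[a,b]\not\subseteq I$, then $z_{a+1}=1$ or $z_b=1$. So $L_\Gamma\ge1$ and the cut holds.
- If $a=b$ is outer, then row $a$ of $w$ equals $\varepsilon$ on an interval of columns and vanishes elsewhere. So $\eta(a,a)=\varepsilon=L_\Gamma$ and the cut holds.
- If $[a,b]\subseteq I$, then $L_\Gamma=q\varepsilon$ and $E_\Gamma(w)=\varepsilon\sum_{j=0}^qe_\Gamma(2j,2j)$. A violation requires all $q+1$ terms to equal 1. In that case $m_{2j+1}<2j<m_{2j+2}$ for $0\le j<q$, so $\Gamma$ has at least $q$ negative columns.

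Suppose that $(x^w,s^w,r^w,y,z)$ is the mean of a random feasible solution. The right-hand side of (15) has mean $\sum_tc(t,k)w_{tk}$. Comparing costs shows that (15) is tight in every outcome and for every $k\in I$.

For odd $k$, the expected number of set-ups in $O_k$ is 1, so there is always exactly one. In particular, one of the periods of $O_1=\{u_1,\dots,u_q,v_1\}$ is set up. If it is $u_j$, then $O_{2j}$ is not hit. If it is $v_1$, then $O_0$ is not hit. So $I$ is hit in every outcome. This contradicts Lemma 1, because the profile on $I$ has length $q\varepsilon<1$.

**(b)** Take $q=1$, $d_0=d_2=1$ and $d_1=\delta>0$. Then $y_t=\frac12$ for all $t$. Let $F_\delta$ be the set of $(x,s,r)$ for which $(x,s,r,y,z)$ lies in the convex hull. We minimize $\alpha x+\beta s+\gamma r$ over $F_\delta$.

In a random feasible solution whose schedule has mean $(y,z)$, we have $Y_0\ge Y_1\ge Y_2$ with equal means, so $Y_0=Y_1=Y_2$. An outcome thus sets up a nonempty selection of the three blocks $\{u_1\}$, $I$ and $\{v_1\}$, and each block is selected with probability $\frac12$. Every such distribution can occur, with $Z=z$.

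The slack in (15) is zero except in three cases:

- it is $\tau$ for $k=0$ if only $v_1$ is set up;
- it is $\tau$ for $k=2$ if only $u_1$ is set up;
- it is $2-\tau$ for $k=1$ if both $u_1$ and $v_1$ are set up.

Since $y_{u_1}+y_{v_1}=1$, the last event is exactly as likely as the event that only $I$ is selected. The expected number of selected blocks is $\frac32$, so a single block is selected with probability at least $\frac12$. We can attain $\frac12$ with any prescribed block, by selecting either that block or the other two, with equal probability. Hence the minimum over $F_\delta$ is an affine function of $\tau$ plus

$$\tfrac12\min\{\tau,\ \delta(2-\tau)\}.$$

It has a breakpoint at $\tau_\delta=2\delta/(1+\delta)$.

Write $(\alpha,\beta,\gamma)=\xi_0+\tau\xi_1$, where $\xi_0$ and $\xi_1$ do not depend on $\delta$. Suppose that the hull has a description of the stated kind. Fixing $(y,z)$ gives a finite description of $F_\delta$ with coefficient vectors in $\mathcal N$.

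At the breakpoint there are two optimal points on which $\xi_1$ takes different values. Let $V$ be the span of the coefficient vectors of the constraints that are tight at both. By linear programming duality, $\xi_0+\tau_\delta\xi_1\in V$. The space $V$ is orthogonal to the difference of the two points, so $\xi_1\notin V$. Thus $V$ determines $\tau_\delta$, and with it $\delta$.

Only countably many spaces are spanned by finite subsets of $\mathcal N$, and only finitely many if $\mathcal N$ is finite. So some real $\delta>0$ admits no such description, and in the finite case some positive integer $\delta$ admits none. ∎

## 6 Concluding remarks

The characterization of [8] extends to any number of standby levels with a finite class of inequalities in the original variables. With backlogging, the finite explicit class is in the plant location variables. The description (14) in the original variables is complete but has free multipliers, and by Theorem 8(b) no fixed finite list of them serves all demands.

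As in [8], the start-up variables are linked to the set-ups only through (4), and our theorems do not cover further restrictions such as minimum down times. We have not determined which of the inequalities define facets. It would also be useful to learn whether cuts with one or two negative columns close most of the gap in multi-item instances.
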